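# Tree approximation of nonlinear waves with shearlets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearlet trees with $n$ nodes approximate cartoon images at the almost optimal rate $n^{-1+\varepsilon}$, and linear wave propagation preserves shearlet sparsity. We prove that tree approximation rates also survive a nonlinear evolution. We consider semilinear wave equations in the plane with a smooth wave speed and a smooth nonlinearity whose derivatives are bounded, such as the sine-Gordon equation. For compactly supported data whose coefficients in a bandlimited shearlet frame satisfy the size bound valid for bounded functions, every rate $n^{-s}$ with $0<s\le1$ persists without loss for all time. No assumption is made on caustics or on the interactions of wave fronts. By contrast, a single pointwise product can halve the exponent. As an application we obtain almost optimal approximation and coding of solutions with cartoon data.

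## Contents

1. Introduction
2. Preliminaries
3. The Invariance Result
4. Applications in the Coding of Waves

## 1 Introduction

Functions with jumps along curves occur both as images and as solutions of hyperbolic equations. For the model class of cartoon images, $n$ curvelets or shearlets give an $L_2$ error of order $n^{-1+\varepsilon}$ [3, 12], while wavelets give $n^{-1/2}$. Grohs [10] proved that the retained shearlets may be required to form a tree, extending part of the wavelet theory of [5].

To use such trees for an evolution equation, one must know that the solution remains as compressible as the data. For convex conservation laws in one dimension, this is the regularity theory of DeVore and Lucier [8]. For linear waves in the plane, sparsity is preserved because the propagator is almost diagonal, by results of Smith [19], Candès and Demanet [2], and Guo and Labate [13]. Here we study the nonlinear equation

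$$u_{tt}-\nabla\cdot(c^2\nabla u)=F_0(u)+m(x)F_1(u),\qquad x\in\mathbb R^2. \tag{1}$$

There are three obstacles.

- The wavelet theory of nonlinear problems relies on the stability of tree classes under composition [7]. For shearlets this stability fails (Proposition 13).
- The usual smoothing estimate is too weak. For cartoon data it places the nonlinear part of the solution in $H^{3/2-\varepsilon}$, which yields only the rate $n^{-3/4+\varepsilon}$.
- The solution does not remain a cartoon. It can become unbounded at caustics, and three crossing fronts can emit a new one [17].

Our main result, Theorem 6, states that every tree approximation rate $n^{-s}$, $0<s\le1$, is nevertheless preserved. We assume that $c$ is smooth, positive and constant near infinity, and that $F_0,F_1$ are smooth, vanish at zero and have bounded derivatives. The coefficient $m$ may itself be a cartoon. The data have compact support, and their shearlet coefficients obey the size bound that holds for bounded functions. Cartoon data therefore keep the rate $n^{-1+\varepsilon}$ for all time. Other smooth nonlinearities, such as $u^3$, are covered as long as the solution stays bounded. We do not treat quasilinear equations.

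The proof rests on the observation that a wave packet has essentially bounded variation along every ray, whatever the angle of crossing. Variation along rays, unlike shearlet sparsity, is stable under composition. It is also the only regularity needed to control the waves that a packet radiates when it is multiplied by a rough function.

To our knowledge, no such invariance theorem was known for a nonlinear wave equation at the cartoon rate. Conormal theory [15] describes interactions in much finer detail, but for specified configurations of smooth fronts. Rozendaal and Schippa [18] solve nonlinear wave equations in spaces built from the same parabolic decomposition. Their integrability exponents exceed $2$, whereas sparsity corresponds to exponents below $2$. Numerical methods for discontinuous solutions of semilinear wave equations are studied in [4]. Besides the linear theory, we use the telescoping argument of Bony and Meyer [1, 16]. Estimating one wave along the rays of another is familiar from Tataru's null frames [21].

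### 1.1 Outline

Section 2 describes the equation, its rays and the shearlet frame. Section 3 contains the invariance theorem and the counterexample for products. Section 4 treats cartoon data and coding.

### 1.2 Notation

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Times range over a fixed bounded interval. Constants may depend on this interval, the equation, the frame and the stated bounds on the data. A decay exponent $k$ may always be taken arbitrarily large. The letters $M,M',R$ denote powers of $4$. We put $D=-i\nabla$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. An *operator of order $r$* is a pseudodifferential operator with symbol in a bounded subset of $S^r_{1,0}$.

## 2 Preliminaries

### 2.1 Cartoon Images and Waves

Let $\mathcal F$ be the cartoon class of [3, 10]. Its elements are $f_0+f_1\mathbf 1_B$, where $f_0,f_1$ are supported in $[0,1]^2$ with $C^2$ norm at most one, and $B\subset[0,1]^2$ is a star-shaped $C^2$ domain subject to a fixed curvature bound. The gradient of a cartoon is a finite measure, and multiplication by a cartoon is bounded on $H^{1/3}$ [20].

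In (1) all functions are real, and we assume the following.

- The speed $c$ is smooth, positive, and constant outside a compact set.
- The coefficient $m$ belongs to $\mathcal F$.
- The functions $F_0,F_1$ are smooth and vanish at $0$, and each of their derivatives of positive order is bounded.

The operator $P=(1-\nabla\cdot c^2\nabla)^{1/2}$ differs from $c\langle D\rangle$ by an operator of order zero. We describe the state of the wave by

$$z=u+iP^{-1}u_t.$$

Put $G(u)=u+F_0(u)+mF_1(u)$. Then (1) becomes

$$z(t)=e^{-itP}z(0)+y(t),\qquad y=\mathcal D(G(u)),\qquad \mathcal Dg(t)=i\int_0^te^{-i(t-t')P}P^{-1}g(t')\,dt'. \tag{2}$$

Since $G$ is Lipschitz on $L_2$, Picard iteration gives a unique solution $z\in C(\mathbb R;L_2)$, and $z(0)\mapsto z(t)$ is bi-Lipschitz. The support of $(u,u_t)$ spreads at finite speed.

### 2.2 Rays

For $\zeta=(x_0,\omega)$ and $\zeta'=(x_0',\omega')$ in $\mathbb R^2\times S^1$, set

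$$\rho(\zeta,x)=|\omega\cdot(x-x_0)|+|x-x_0|^2,\qquad d(\zeta,\zeta')=\rho(\zeta,x_0')+|\omega-\omega'|^2.$$

This is the usual parabolic quasi-distance [2, 19]. Its balls of radius $r$ have volume $\lesssim r^2$, and $\sim r^2$ when $r\le1$. Moreover,

$$\rho(\zeta,x)\lesssim\rho(\zeta',x)+d(\zeta,\zeta'). \tag{3}$$

The *ray* $\zeta(t)=(x(t),\omega(t))$ issuing from $\zeta$ solves

$$\dot x=c(x)\omega,\qquad \dot\omega=-\nabla c+(\omega\cdot\nabla c)\omega.$$

Two rays *$h$-meet at time $t_0$* if some point $x$ satisfies both $\rho(\zeta(t_0),x)\le h$ and $\rho(\zeta'(t_0),x)\le h$.

**Lemma 1.** *For two rays, let $\Delta=d(\zeta(0),\zeta'(0))$ and $\varphi=\omega\cdot(x-x')$. At all times,*

$$d(\zeta(t),\zeta'(t))\sim\Delta,\qquad |\dot x-\dot x'|+|\dot\omega-\dot\omega'|\lesssim\Delta^{1/2},\qquad|\dot\varphi|\lesssim\Delta. \tag{4}$$

*If the rays $h$-meet at $t_0$, then at that time*

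$$|x-x'|\lesssim h^{1/2},\qquad|\varphi|\lesssim h+(h\Delta)^{1/2}. \tag{5}$$

*There are constants $C_0\ge1$ and $t_*>0$ such that, if in addition $\Delta\ge C_0h$, then*

$$|\omega-\omega'|^2\sim\Delta\quad\text{and}\quad\dot\varphi\gtrsim\Delta\qquad\text{for }|t-t_0|\le t_*. \tag{6}$$

*Proof.* The ray equations give

$$\dot\varphi=\tfrac12c(x')|\omega-\omega'|^2+(\omega\cdot\nabla c(x))\varphi+\big[c(x)-c(x')-\nabla c(x)\cdot(x-x')\big].$$

The bracket is $O(|x-x'|^2)$. As the ray equations are Lipschitz, we get $|\dot d|\lesssim d$, and (4) follows.

Passing through the common point gives $|x-x'|\le2h^{1/2}$ and $|\varphi|\le2h+h^{1/2}|\omega-\omega'|$ at $t_0$. This proves (5), and also $\Delta\lesssim h+|\omega-\omega'|^2$ at $t_0$. For large $C_0$ and small $t_*$, the first assertion of (6) now follows from (4). On the same interval,

$$|\varphi|+|x-x'|^2\lesssim(C_0^{-1/2}+t_*)\Delta,$$

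so the first term in $\dot\varphi$ dominates. $\square$

### 2.3 Shearlets

We use the index tree of [10]. Let

$$A_0=\begin{pmatrix}4&0\\0&2\end{pmatrix},\qquad B_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},$$

and obtain $A_1,B_1$ by exchanging the coordinates. The set $\Lambda$ consists of the *roots* $\lambda\in\mathbb Z^2$ and the indices $\lambda=(j,l,b,\iota)$ with $j\ge0$, $-2^j\le l<2^j$, $b\in\mathbb Z^2$ and $\iota\in\{0,1\}$.

A root has scale $M_\lambda=1$, position $x_\lambda=\lambda$ and direction $\omega_\lambda=(1,0)$. For the other indices, $M_\lambda=4^{j+1}$ and $x_\lambda=(B_\iota^lA_\iota^j)^{-1}b$. Their direction $\omega_\lambda$ is the unit vector along $(2^j,l)$ if $\iota=0$, and along $(l,2^j)$ if $\iota=1$.

For $j=0$, the parent of $\lambda$ is the root $x_\lambda$. For $j\ge1$ it is

$$\big(j-1,\ l',\ \lfloor B_\iota^{l'}A_\iota^{j-1}x_\lambda\rfloor,\ \iota\big),\qquad l'=\lfloor l/2\rfloor.$$

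A *tree* is a subset of $\Lambda$ closed under taking parents. It may have several roots.

A *signed index* $\mu=(\lambda,\pm)$ has scale $M_\mu=M_\lambda$ and location $\zeta_\mu=(x_\lambda,\pm\omega_\lambda)$. Passing to a parent changes position and direction by $O(2^{-j})$, and the position in the direction $\omega_\lambda$ by $O(4^{-j})$. Summing these changes gives

$$d(\zeta_{\lambda,\pm},\zeta_{\lambda',\pm})\lesssim M_{\lambda'}^{-1}\qquad\text{if $\lambda'$ is an ancestor of $\lambda$}. \tag{7}$$

For two pairs of scale and location, put

$$\varpi(M,\zeta;M',\zeta')=\max\Big(\frac M{M'},\frac{M'}M\Big)\big(1+\min(M,M')\,d(\zeta,\zeta')\big).$$

Also put $\chi_\mu(t,x)=(1+M_\mu\rho(\zeta_\mu(t),x))^{-1}$. The balls of radius $1/M$ around the points $\zeta_\mu$ of scale $M$ have bounded overlap. By (4), so do those around the points $\zeta_\mu(t)$. Comparing volumes therefore gives

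$$\sum_\mu\varpi(M,\zeta;M_\mu,\zeta_\mu(t))^{-3}\lesssim1,\qquad
\sum_{\substack{M_\mu=M\\|\omega_\mu(t)-\omega|\le\theta}}\chi_\mu(t,x)^2\lesssim1+M^{1/2}\theta. \tag{8}$$

For the second sum, note that $O(r^{3/2}(1+M^{1/2}\theta))$ of its terms have $\chi_\mu\ge1/r$.

**Definition 2.** An *atom* at $(M,(x_0,\omega))$ is a function

$$\gamma(x)=\Gamma\big(M\omega\cdot(x-x_0),\,M^{1/2}\omega^\perp\cdot(x-x_0)\big).$$

Here $\hat\Gamma$ lies in a bounded subset of $C_c^\infty((0,\infty)\times\mathbb R)$, or of $C_c^\infty(\mathbb R^2)$ when $M=1$. A function $\psi\in L_2$ is a *packet* at $(M,\zeta)$ if

$$|\langle\psi,\gamma\rangle|\lesssim M^{-3/2}\varpi(M,\zeta;M',\zeta')^{-k}$$

for every $k$ and all atoms $\gamma$ at any $(M',\zeta')$. Both terms refer to families with uniform constants.

We fix a real Parseval frame $(\sigma_\lambda)_{\lambda\in\Lambda}$ of the form

$$\sigma_\lambda=M_\lambda^{3/4}(\gamma_{\lambda,+}+\gamma_{\lambda,-}),$$

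where $\gamma_\mu$ is an atom at $(M_\mu,\zeta_\mu)$.

To obtain one, take the cone-adapted shearlet system whose generator has Fourier transform $V_1(\xi_1)V_2(\xi_2/\xi_1)$. Here $V_1,V_2\ge0$ are smooth and even, and are positive exactly on $\{1/4<|\xi_1|<2\}$ and $(-3/2,3/2)$, respectively. For the roots, use a smooth even window positive exactly on $(-1,1)^2$. All these supports lie in $[-\pi,\pi]^2$, so the frame operator is the Fourier multiplier given by the sum of the squared windows. This sum is $\sim1$, and we divide each window by its square root.

Frequency localization and the Parseval property give, for $r\ge0$,

$$\sum_\lambda M_\lambda^{2r}|\langle f,\sigma_\lambda\rangle|^2\sim\|f\|_{H^r}^2,\qquad
\Big\|\sum_\lambda b_\lambda\sigma_\lambda\Big\|_{H^r}^2\lesssim\sum_\lambda M_\lambda^{2r}|b_\lambda|^2. \tag{9}$$

We need the following result from the linear theory.

**Theorem 3** ([2, 19]; see also [13] and [14, Theorem 5.1]). *Atoms are packets. Let $\psi$ be a packet at $(M,\zeta)$. If $E$ has order $r$, then $M^{-r}E\psi$ is a packet at $(M,\zeta)$. Moreover, $e^{-itP}\psi$ is a packet at $(M,\zeta(t))$.*

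This is the almost diagonalization of Fourier integral operators. The form above follows from the matrix estimates by expanding $\psi$ and the test atom in a curvelet frame.

**Lemma 4.** *Let $\psi$ be a packet at $(M,\zeta)$, where $\zeta=(x_0,\omega_0)$. Then*

$$|\psi(x)|\lesssim(1+M\rho(\zeta,x))^{-k}. \tag{10}$$

*For $\omega\in S^1$, put $Q_\omega=1+\langle D\rangle-\omega\cdot D$ and $\ell^2=1+M|\omega-\omega_0|^2$. Then $\ell^{-2}Q_\omega\psi$ and $\ell^2Q_\omega^{-1}\psi$ are packets at $(M,\zeta)$.*

*Proof.* Atoms satisfy (10). For a packet, expand in the frame and use (8), together with the consequence $1+M\rho(\zeta,x)\lesssim\varpi\,(1+M'\rho(\zeta',x))$ of (3).

Now take a test atom of scale $M'$ and direction $\omega'$, and let $\ell'^2=1+M'|\omega-\omega'|^2$. On its Fourier support, write $\xi=M'\eta_1\omega'+M'^{1/2}\eta_2\omega'^\perp$. The function $\langle\xi\rangle-\omega'\cdot\xi$ is bounded together with all its $\eta$-derivatives. The function $(\omega'-\omega)\cdot\xi$ is linear in $\eta$ with coefficients $O(\ell'^2)$. Finally, the symbol of $Q_\omega$ is at least

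$$1+\tfrac12|\xi|\,\big|\xi/|\xi|-\omega\big|^2\gtrsim\ell'^2.$$

Thus $Q_\omega^{\pm1}$ maps the test atom to $\ell'^{\pm2}$ times an atom. Since $Q_\omega$ is self-adjoint and $(\ell'/\ell)^{\pm2}\lesssim\varpi$, the claim follows. $\square$

## 3 The Invariance Result

We measure tree approximation by

$$\tau_n(f)=\inf_{\mathcal T\text{ tree},\ |\mathcal T|\le n}\Big(\sum_{\lambda\notin\mathcal T}|\langle f,\sigma_\lambda\rangle|^2\Big)^{1/2}.$$

By the Parseval property, this bounds the $L_2$ error of the best approximation from a tree with $n$ nodes.

**Definition 5.** The class $\mathcal A^s$ consists of all $f\in L_2$ for which

$$\|f\|_{\mathcal A^s}=\|f\|_2+\sup_{n\ge1}n^s\tau_n(f)+\sup_\lambda M_\lambda^{3/4}|\langle f,\sigma_\lambda\rangle|<\infty.$$

We call finiteness of the last term the *size bound*. It holds for every bounded function, because $\|\sigma_\lambda\|_1\lesssim M_\lambda^{-3/4}$. Unions of trees are trees, so $\mathcal A^s$ is a linear space. Since the frame is real, $z\in\mathcal A^s$ if and only if $u$ and $P^{-1}u_t$ both belong to $\mathcal A^s$.

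**Theorem 6.** *Let (1) satisfy the assumptions of Section 2.1, and let $0<s\le1$. Suppose that $u(0)$ and $u_t(0)$ have compact support and that $z(0)\in\mathcal A^s$. Then $z(t)\in\mathcal A^s$ for every $t\in\mathbb R$. Moreover,*

$$\tau_n\big(z(t)-e^{-itP}z(0)\big)\lesssim n^{-s-1/500}. \tag{11}$$

*The bounds are uniform for bounded times and for data bounded in $\mathcal A^s$ and supported in a fixed ball.*

*For arbitrary smooth $F_0,F_1$ vanishing at zero, the same conclusions hold on any interval $[0,T]$ on which $z\in C([0,T];L_2)$ is a solution with $u$ bounded. The constants then also depend on this bound.*

By time reversal it suffices to consider $0\le t\le T$. We first treat the linear term of (2), then the radiation from one packet, and finally the whole nonlinear term.

### 3.1 Trees and the Linear Flow

The first lemma is the argument of [5, 10].

**Lemma 7.** *Suppose that $0<q<2$, $\delta>0$, and*

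$$\sum_{M_\lambda=R}|\langle f,\sigma_\lambda\rangle|^q\lesssim R^{-\delta}\qquad\text{for all }R.$$

*Then $\tau_n(f)\lesssim n^{-(1/q-1/2)}$. This rate is attained by thresholding and adding all ancestors.*

*Proof.* The smallest tree containing the coefficients of modulus at least $\eta$ has

$$\lesssim\eta^{-q}\sum_R(1+\log R)R^{-\delta}\lesssim\eta^{-q}$$

nodes. The squares of the other coefficients sum to $O(\eta^{2-q})$. Take $\eta\sim n^{-1/q}$. $\square$

The next proof combines (7) with the matrix compression argument of [6].

**Lemma 8.** *For every $s>0$, the propagator $e^{-itP}$ and all operators of order zero are bounded on $\mathcal A^s$.*

*Proof.* Let $S$ be the operator, and take $t=0$ in the second case. Let $\varpi_t(\lambda,\lambda')$ be the minimum of $\varpi(M_\lambda,\zeta_{\lambda,\pm}(t);M_{\lambda'},\zeta_{\lambda',\pm})$ over the four choices of signs. Theorem 3 gives

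$$|\langle S\sigma_\lambda,\sigma_{\lambda'}\rangle|\lesssim\varpi_t(\lambda,\lambda')^{-k}.$$

By (8), $S$ preserves the size bound. By (8) and Schur's test, the entries with $\varpi_t>r$ form a matrix of norm $O(r^{-k})$ on $\ell_2$.

Given a tree $\mathcal T$ and $r\ge1$, let $\mathcal T^r$ be the smallest tree containing every $\lambda'$ with $\varpi_t(\lambda,\lambda')\le r$ for some $\lambda\in\mathcal T$. We claim that

$$|\mathcal T^r|\lesssim r^3|\mathcal T|.$$

Let $\lambda''$ be an ancestor of such a $\lambda'$. Among $\lambda$ and its ancestors, choose $\tilde\lambda\in\mathcal T$ of scale $\min(M_\lambda,M_{\lambda''})$. Then (4) and (7) give $\varpi_t(\tilde\lambda,\lambda'')\lesssim r$. By (8), each $\tilde\lambda$ has $O(r^3)$ such neighbours, which proves the claim.

For $f\in\mathcal A^s$, choose increasing trees $\mathcal T_i$, $i\ge0$, with $O(2^i)$ nodes and coefficient tails $O(2^{-is})$. Put $\mathcal T_{-1}=\emptyset$. The coefficients on $\mathcal T_i\setminus\mathcal T_{i-1}$ have norm $O(2^{-is})$. With $r_i=2^{(j-i)/6}$, the tree $\bigcup_{i\le j}\mathcal T_i^{r_i}$ has $O(2^j)$ nodes. Outside it, the coefficients of $Sf$ have norm

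$$\lesssim2^{-js}+\sum_{i\le j}r_i^{-k}2^{-is}\lesssim2^{-js},$$

provided that $k>6s$. $\square$

### 3.2 Radiation from a Single Packet

Put $\psi_\mu(t)=e^{-itP}\gamma_\mu$. In this subsection we fix a signed index $\mu$ of scale $M$ and a small $\epsilon>0$. We write $A\lessapprox B$ for $A\lesssim M^{C\epsilon}B$, with $C$ absolute. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$.

Define the plate and the vector field of $\mu$ by

$$\Pi=\{(t,x):0\le t\le T,\ \rho(\zeta_\mu(t),x)\le M^{\epsilon-1}\},\qquad X=c(x)^{-1}\partial_t+\omega_\mu(t)\cdot\nabla.$$

Each time slice of $\Pi$ has area $\lessapprox M^{-3/2}$, and $X$ is divergence free in $(t,x)$.

Let $Q=Q_{\omega_\mu(t)}$ and $E=c^{-1}P-1-\langle D\rangle$. Then $E$ has order zero, and every solution of $\partial_t\psi=-iP\psi$ satisfies

$$X\psi=-i(Q+E)\psi. \tag{12}$$

**Lemma 9.** *If $M_{\mu'}\le M$, then*

$$\int_\Pi|X\psi_{\mu'}|\,dx\,dt\lessapprox M^{-3/2}.$$

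*Proof.* Put $M'=M_{\mu'}$, $h=M^\epsilon/M'$ and $\Delta=d(\zeta_{\mu'},\zeta_\mu)$. By (12), Theorem 3 and Lemma 4,

$$|X\psi_{\mu'}|\lesssim(1+M'\min(\Delta,1))\chi_{\mu'}^k.$$

Points with $\rho(\zeta_{\mu'}(t),x)>h$ thus contribute a negligible amount. If $\Delta\le C_1h$, the integrand is $\lessapprox1$ and we are done. Assume therefore that $\Delta>C_1h$, where $C_1\ge C_0$ is a large constant.

Parametrize $\Pi$, with Jacobian one, by

$$x=x_\mu(t)+\eta_1\omega_\mu(t)+\eta_2\omega_\mu(t)^\perp,\qquad|\eta_1|+|\eta|^2\le M^{\epsilon-1}\le h.$$

For fixed $\eta$, let $Z$ be the set of times at which $\rho(\zeta_{\mu'}(t),x)\le h$. At these times the rays $h$-meet, and the function

$$\varphi^\eta=\omega_{\mu'}\cdot(x_{\mu'}-x)
=\omega_{\mu'}\cdot(x_{\mu'}-x_\mu)-\eta_1\,\omega_{\mu'}\cdot\omega_\mu-\eta_2(\omega_{\mu'}-\omega_\mu)\cdot\omega_\mu^\perp$$

has modulus at most $h$. By (4), the last two terms have time derivative $O(h+(h\Delta)^{1/2})$. Hence (6) gives $\dot\varphi^\eta\gtrsim\Delta$ on every interval of length $t_*$ that intersects $Z$. It follows that $|Z|\lesssim h/\Delta$.

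Since $(1+M'\Delta)h/\Delta\lessapprox1$, integration in $\eta$ finishes the proof. $\square$

Fix a final time $t_1\in[0,T]$. For a signed index $\nu$ of scale $R$, put

$$\phi_\nu(t)=RP^{-1}e^{-i(t-t_1)P}\gamma_\nu.$$

This is a packet of scale $R$ on the ray that reaches $\zeta_\nu$ at time $t_1$. For indices named $\nu$, the symbols $\zeta_\nu(t)$, $\omega_\nu(t)$ and $\chi_\nu$ will refer to this ray. For $M_\lambda=R$ we have

$$\langle\mathcal Dg(t_1),\sigma_\lambda\rangle=iR^{-1/4}\sum_{\nu=(\lambda,\pm)}I_\nu(g),\qquad
I_\nu(g)=\int_0^{t_1}\!\!\int g\,\overline{\phi_\nu}\,dx\,dt. \tag{13}$$

The next lemma is the central estimate. It uses a derivative of the source in one direction only.

**Lemma 10.** *Let $2/3\le p\le1$, $N=M^{3p/4}$ and $R\le M^{20/13}$. Let $g$ be a Lipschitz function supported in $\Pi$ with*

$$|g|\lesssim1,\qquad\int_\Pi|Xg|\lessapprox NM^{-3/2}.$$

*Then, for any set $\mathcal N$ of $O(R^2)$ signed indices of scale $R$,*

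$$\sum_{\nu\in\mathcal N}|R^{-1/4}I_\nu(g)|^p\lessapprox N^{-1}M^{-1/39}.$$

*Proof. Step 1: integration by parts.* First, (10) gives

$$|I_\nu(g)|\lesssim\int_\Pi\chi_\nu^k. \tag{14}$$

To improve this, put $\Psi=Q^{-1}\phi_\nu$ and $\ell(t)^2=1+R|\omega_\nu(t)-\omega_\mu(t)|^2$. Differentiating, and commuting $c^{-1}$ with $Q^{-1}$, we obtain

$$X\Psi=-i\phi_\nu-iQ^{-1}E\phi_\nu-c^{-1}Q^{-1}\dot QQ^{-1}\phi_\nu-iQ^{-1}[Q,c^{-1}]Q^{-1}P\phi_\nu.$$

The operators $E$ and $[Q,c^{-1}]$ have order zero, while $\dot Q$ and $P$ have order one. Theorem 3, Lemma 4 and $\ell^2\lesssim R$ therefore imply

$$|\Psi|\lesssim\ell^{-2}\chi_\nu^k,\qquad|\phi_\nu-iX\Psi|\lesssim R\ell^{-4}\chi_\nu^k.$$

Let $\mathfrak m$ be the sum of $|Xg|\,dx\,dt$ and the measures $|g|\,dx$ on the slices $t=0$ and $t=t_1$. It is supported in $\Pi$ and has mass $\lessapprox NM^{-3/2}$. Since $X$ is divergence free, integration by parts gives

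$$|I_\nu(g)|\lesssim\int\ell^{-2}\chi_\nu^k\,d\mathfrak m+R\int_\Pi\ell^{-4}\chi_\nu^k. \tag{15}$$

*Step 2: counting the rays.* Put

$$h=M^\epsilon/\min(M,R),\qquad\kappa=\max(1,R/M).$$

In (14) and (15), the points with $\rho(\zeta_\nu(t),x)>h$ contribute a negligible amount. This remains true after summing over $\mathcal N$, so we discard them. At all remaining points, the rays of $\mu$ and $\nu$ $h$-meet.

Divide the indices whose rays $h$-meet that of $\mu$ into classes $\mathcal N_\Delta$, where $\Delta=2^iC_0h$ and $i\ge0$. The first class has $d(\zeta_\mu(0),\zeta_\nu(0))\le C_0h$. In the other classes this distance lies in $(\Delta/2,\Delta]$. By (6), $\Delta\lesssim1+h$ for every nonempty class. There are therefore $\lessapprox1$ classes, and

$$L:=(R\Delta)^{1/2}\qquad\text{satisfies}\qquad1\le L\lessapprox R^{1/2}.$$

Take a time grid with spacing $(h/\Delta)^{1/2}$. If $\nu\in\mathcal N_\Delta$, then (4) and (5) show that at some grid time

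$$|x_\nu-x_\mu|\lesssim h^{1/2},\qquad|\omega_\mu\cdot(x_\nu-x_\mu)|\lesssim(h\Delta)^{1/2},\qquad|\omega_\nu-\omega_\mu|\lesssim\Delta^{1/2}.$$

This region of $\mathbb R^2\times S^1$ has volume $O(h\Delta)$. So does its $1/R$-neighbourhood with respect to $d$, because $1/R\le h\le\Delta$. It thus contains $O(R^2h\Delta)$ of the points $\zeta_\nu(t)$. Summing over the grid gives

$$|\mathcal N_\Delta|\lesssim R^2h^{1/2}\Delta^{3/2}\lessapprox\kappa^{1/2}L^3. \tag{16}$$

*Step 3: summation.* By (4) and (8), $\sum_{\nu\in\mathcal N_\Delta}\chi_\nu^k\lesssim L$ everywhere. Outside the first class, (6) gives $\ell\sim L$ at all remaining points. Hence (14) and (15) yield

$$\sum_{\nu\in\mathcal N_\Delta}|I_\nu(g)|\lessapprox M^{-3/2}L\min\big(1,\,NL^{-2}+RL^{-4}\big). \tag{17}$$

For the first class, (17) follows from (14) alone, since there $L^4\lessapprox\kappa^2\le R$.

Hölder's inequality, (16) and (17) now give

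$$\sum_{\nu\in\mathcal N_\Delta}|I_\nu(g)|^p\lessapprox M^{-3p/2}\kappa^{1/6}L^{3-2p}\Big[\min(1,NL^{-2})^p+\min(1,RL^{-4})^p\Big].$$

We use $\min(1,a)^p\le a^\vartheta$, valid for $0\le\vartheta\le p$. Taking $\vartheta=4/3-p$ in the first term and $\vartheta=(3-2p)/4$ in the second, we get

$$L^{3-2p}\min(1,NL^{-2})^p\le L^{1/3}N^{4/3-p}\lessapprox R^{1/6}M^{1/3},$$

$$L^{3-2p}\min(1,RL^{-4})^p\le R^{5/12}.$$

The first line uses $p(4/3-p)\le4/9$. Finally, $NR^{-p/4}M^{-3p/2}\le R^{-1/6}M^{-1/2}$, so

$$N\sum_{\nu\in\mathcal N}|R^{-1/4}I_\nu(g)|^p\lessapprox\kappa^{1/6}\big(M^{-1/6}+R^{1/4}M^{-1/2}\big).$$

Since $R\le M^{20/13}$ and $\kappa\le M^{7/13}$, the right side is $\lesssim M^{7/78-9/78}=M^{-1/39}$. $\square$

### 3.3 The Nonlinear Part

Assume from now on that $u(0)$ and $u_t(0)$ have compact support and that $z(0)\in L_2$ satisfies the size bound. Then $y(t)$ is bounded in $H^1$. The source $G(u)$ is supported in a fixed ball, so (10) and (13) provide a radius $r_0$ such that

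$$|\langle y(t),\sigma_\lambda\rangle|\lesssim(M_\lambda|x_\lambda|^2)^{-k}\qquad\text{for }|x_\lambda|>r_0. \tag{18}$$

We call the other indices *near*. There are $O(R^2)$ near indices of scale $R$.

Write $u=v+w$, where $v=\operatorname{Re}e^{-itP}z(0)$ and $w=\operatorname{Re}y$.

**Lemma 11.** *If the coefficients of $z(0)$ belong to $\ell_{10/9}$, then $z(0)\in H^{1/3}$ and, on bounded time intervals,*

$$\|y\|_{H^{4/3}}+\|w_t\|_{H^{1/3}}+\|w_{tt}\|_{H^{-2/3}}\lesssim1.$$

*Proof.* The size bound gives

$$M_\lambda^{2/3}|\langle z(0),\sigma_\lambda\rangle|^2\lesssim|\langle z(0),\sigma_\lambda\rangle|^{10/9},$$

so $z(0)\in H^{1/3}$ by (9). The characterization of $H^{1/3}$ by differences and the multiplier property of $m$ give $\|G(f)\|_{H^{1/3}}\lesssim\|f\|_{H^{1/3}}$. The Picard iterates of (2), and hence $u$ and $G(u)$, are therefore bounded in $H^{1/3}$. The assertions follow from (2), $w_t=\operatorname{Im}Py$ and $w_{tt}=-P^2w+G(u)$. $\square$

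**Proposition 12.** *If the coefficients of $z(0)$ belong to $\ell_p$, where $2/3\le p\le1$, then*

$$\sum_{M_\lambda=R}|\langle y(t_1),\sigma_\lambda\rangle|^p\lesssim R^{-1/100}\qquad\text{for all $R$ and all }t_1\in[0,T].$$

*Proof.* By (18), only near indices matter. Put $a_\mu=M_\lambda^{3/4}\langle z(0),\sigma_\lambda\rangle$ for $\mu=(\lambda,\pm)$. Then

$$v=\sum_Mv_M,\qquad v_M=\operatorname{Re}\sum_{M_\mu=M}a_\mu\psi_\mu,$$

with convergence in $C([0,T];L_2)$. We write $v_{\le M}$ and $v_{<M}$ for the partial sums. The hypotheses give

$$|a_\mu|\lesssim1,\qquad\sum_{M_\mu\le M}|a_\mu|\lesssim\sum_{M_\mu\le M}|a_\mu|^p\lesssim M^{3p/4}. \tag{19}$$

Fix $R$, and put $K=R^{13/20}$ and $J=R^{9/10}$. Obtain $W$ from $w$ by removing the spatial frequencies above $J$ and convolving in time with an even smooth bump of integral one and width $1/J$. Lemma 11, the embedding $H^{1/3}\subset L_3$ and Bernstein's inequality give, at each time,

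$$\|w-W\|_2\lesssim J^{-4/3},\qquad\|\nabla_{t,x}W\|_3\lesssim1,\qquad\|\partial_t^jW\|_{L_2\cap L_\infty}\lesssim J^j\quad(j\ge1). \tag{20}$$

We split the source into three parts:

$$G(u)=\big[G(v+w)-G(v+W)\big]+G(v_{\le K}+W)+\sum_{M>K}v_MV_M, \tag{21}$$

where

$$V_M=\int_0^1(\partial_uG)(v_{<M}+\theta v_M+W)\,d\theta.$$

*The first part.* Its $L_2$ norm is $O(R^{-6/5})$. Since $\mathcal D$ gains one derivative, it contributes coefficients of $\ell_2$ norm $O(R^{-11/5})$ at scale $R$.

*The second part.* Call it $g_0$. We have $\|g_0\|_{H^{1/3}}\lesssim1$. By Theorem 3, $M_\mu^{-j}\partial_t^j\psi_\mu$ is a packet. Thus (8)–(10) and (19) give

$$\|\partial_t^jv_{\le K}\|_{L_2\cap L_\infty}\lesssim K^{j+1/2}\le R^{39j/40}\qquad(j\ge1).$$

By (20) and the chain rule, $\|\partial_t^jg_0\|_2\lesssim R^{39j/40}$. Integration by parts in time gives

$$\mathcal Dg_0(t_1)=\Big[P^{-2}e^{-i(t_1-t)P}g_0(t)\Big]_{t=0}^{t=t_1}+iP^{-1}\mathcal D(\partial_tg_0)(t_1).$$

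Apply this identity $41$ times and use (9). The coefficients at scale $R$ have $\ell_2$ norm

$$\lesssim R^{-7/3}+\sum_{j=1}^{40}R^{-2-j}R^{39j/40}+R^{-42}R^{39\cdot41/40}\lesssim R^{-2-1/40}.$$

By Hölder's inequality on the $O(R^2)$ near indices, the first two parts together contribute

$$\lesssim R^{2-p}R^{-p(2+1/40)}\le R^{-1/60}$$

to the sum of $p$-th powers.

*The third part.* Fix $M>K$, so that $R\le M^{20/13}$, and fix $\mu$ of scale $M$. We use $\Pi$, $X$ and $N=M^{3p/4}\ge M^{1/2}$ from Section 3.2. In estimating $I_\nu(\psi_\mu V_M)$ we may mollify the factor $m$ in $V_M$ and pass to the limit, since only $\|m\|_\infty$ and the total mass of $\nabla m$ will be used.

We have $|V_M|\lesssim1$ and

$$|XV_M|\lesssim\sum_{M_{\mu'}\le M}|a_{\mu'}||X\psi_{\mu'}|+|\nabla_{t,x}W|+|\nabla m|.$$

Each of these three terms has integral $\lessapprox NM^{-3/2}$ over $\Pi$.

- For the first, use Lemma 9 and (19).
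- For the second, (20) and Hölder's inequality on time slices give the bound $\lessapprox M^{-1}$.
- For the third, fix $x$. While $x_\mu(t)$ is within a small fixed distance of $x$, the derivative of $\omega_\mu(t)\cdot(x-x_\mu(t))$ is at most $-\frac12\min c$. Thus $x$ spends time $\lessapprox M^{-1}$ in $\Pi$. Now integrate against $|\nabla m|$.

Introduce the cutoff

$$\beta=\min\big\{1,\ \big(2-2M^{1-\epsilon}\rho(\zeta_\mu(t),x)\big)_+\big\}.$$

It is supported in $\Pi$, and $|X\beta|\lesssim M$. By (10), both $(1-\beta)\psi_\mu$ and $\psi_\mu X\beta$ are negligible in $L_1$. Together with Lemma 9 for $\mu'=\mu$, this shows that $\beta\psi_\mu V_M$ and its complex conjugate satisfy the hypotheses of Lemma 10.

Apply that lemma, (13), and the $p$-triangle inequality. By (19),

$$\sum_{\substack{M_\lambda=R\\\lambda\text{ near}}}|\langle\mathcal D(v_MV_M)(t_1),\sigma_\lambda\rangle|^p\lessapprox\sum_{M_\mu=M}|a_\mu|^p\,N^{-1}M^{-1/39}\lesssim M^{-1/39}.$$

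For small $\epsilon$, the left side is therefore $O(M^{-1/40})$. The sum over $M>K$ is $O(R^{-13/800})$, which completes the proof. $\square$

*Proof of Theorem 6.* Lemma 8 handles the linear term of (2). The term $y(t)$ satisfies the size bound because it lies in $H^1$. It remains to prove (11).

Put $\delta=1/500$ and $1/q=s+1/2+\delta$. Let $Y_R$ be the vector of near coefficients of $y(t)$ at scale $R$. By Lemma 7 and (18), it suffices to bound $\|Y_R\|_q$ by a negative power of $R$.

The estimate $\tau_n(z(0))\lesssim n^{-s}$ implies that the $n$-th largest coefficient of $z(0)$ is $O(n^{-s-1/2})$. These coefficients therefore belong to $\ell_p$ whenever $1/p<s+1/2$.

If $y(t)$ is bounded in $H^r$, Hölder's inequality gives

$$\|Y_R\|_q\lesssim R^{2(s+\delta)-r}.$$

For $s\le9/20$ this suffices with $r=1$. For $9/20<s\le3/5$ it suffices with $r=4/3$, which Lemma 11 provides.

For $3/5<s\le1$, put $1/p=s+1/2-\delta$. Then $2/3<p<1$, and Proposition 12 gives

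$$\|Y_R\|_q\lesssim R^{4\delta}\|Y_R\|_p\lesssim R^{4\delta-1/100}=R^{-1/500}.$$

For the last assertion, multiply $F_0$ and $F_1$ by a smooth cutoff equal to one on the range of $u$, and use uniqueness. $\square$

### 3.4 Failure of Invariance for Products

The theorem cannot be deduced from a composition estimate in $\mathcal A^s$.

**Proposition 13.** *There are uniformly bounded functions $f_M,g_M$ that are bounded in $\mathcal A^s$ for every $s<1$, while the products $f_Mg_M$ are unbounded in $\mathcal A^s$ for every $s>1/2$.*

*Proof.* Choose $\alpha\ne0$ with $\hat\alpha\in C_c^\infty(0,\infty)$. Choose $\beta$ with $\hat\beta\in C_c^\infty(\mathbb R)$ and $|\beta|\ge1$ on $[-1,2]$. For large $M$ and independent random signs $\epsilon_i,\epsilon_j'$, put

$$f_M=\beta(M^{1/2}x_2)\sum_{i=1}^{\sqrt M}\epsilon_i\alpha(Mx_1-i),\qquad
g_M=\beta(M^{1/2}x_1)\sum_{j=1}^{\sqrt M}\epsilon'_j\alpha(Mx_2-j).$$

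Both functions are uniformly bounded sums of $M^{1/2}$ atoms. For $2/3<q\le1$, Theorem 3 and (8) give

$$\sum_{M_\lambda=R}|\langle f_M,\sigma_\lambda\rangle|^q\lesssim M^{1/2-3q/4}\min(M/R,R/M)\le R^{1/2-3q/4},$$

and likewise for $g_M$. Lemma 7 proves the first assertion for every choice of signs.

The product equals $\sum_{i,j}\epsilon_i\epsilon_j'\,e_i\otimes e_j$, where $e_i(x)=\beta(M^{1/2}x)\alpha(Mx-i)$. The $M$ functions $e_i\otimes e_j$ have squared norms $\sim M^{-2}$ and Bessel bound $O(M^{-2})$. Thus $b_\lambda=\langle f_Mg_M,\sigma_\lambda\rangle$ satisfies

$$\mathbb E\sum_\lambda|b_\lambda|^2\sim M^{-1},\qquad\mathbb E|b_\lambda|^2\lesssim M^{-2}.$$

The iterated Khintchine inequality gives $\mathbb E|b_\lambda|^4\lesssim(\mathbb E|b_\lambda|^2)^2$, so $\mathbb E\sum_\lambda|b_\lambda|^4\lesssim M^{-3}$. By Cauchy–Schwarz,

$$\tau_n(f_Mg_M)^2\ge\sum_\lambda|b_\lambda|^2-n^{1/2}\Big(\sum_\lambda|b_\lambda|^4\Big)^{1/2}.$$

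If $n$ is a small fixed multiple of $M$, the right side has expectation $\gtrsim M^{-1}$. Some choice of signs therefore gives $\tau_n(f_Mg_M)\gtrsim n^{-1/2}$. $\square$

## 4 Applications in the Coding of Waves

We return to cartoon data, under the assumptions of Section 2.1.

**Corollary 14.** *Let $u(0),u_t(0)\in\mathcal F$. For every $\varepsilon>0$, uniformly over the data and over bounded times,*

$$\tau_n(u(t))\le\tau_n(z(t))\lesssim n^{-1+\varepsilon},\qquad\tau_n(y(t))\lesssim n^{-1-1/1000}.$$

*The rate $n^{-1+\varepsilon}$ is attained by thresholding the coefficients and adding their ancestors.*

*Proof.* The curvelet coefficients of cartoons are uniformly bounded in $\ell_p$ for every $p>2/3$ [3]. By almost orthogonality, the same holds in our frame; see [11]. For $q>p$, the size bound then gives

$$\sum_{M_\lambda=R}|\langle f,\sigma_\lambda\rangle|^q\lesssim R^{-3(q-p)/4}. \tag{22}$$

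By Lemma 7, $\mathcal F$ is bounded in $\mathcal A^s$ for every $s<1$, which is the theorem of [10]. By Lemma 8, so are the states $z(0)$. Both estimates now follow from Theorem 6.

Since $z(t)$ belongs to all these classes, it also satisfies (22). Lemma 7 gives the last assertion. $\square$

Let $\mathcal Z_t$ be the set of states $z(t)$ arising from these data.

**Corollary 15.** *For every $t$ and $\varepsilon>0$, quantized shearlet trees encode $\mathcal Z_t$ with $b$ bits and $L_2$ distortion $O(b^{-1+\varepsilon})$. Every code for $\mathcal Z_t$ with $b$ bits has distortion $\gtrsim b^{-1}$.*

*Proof.* Take a tree with $n$ nodes from Corollary 14, and discard its components with roots outside the ball of radius $n$. This changes the approximation by $O(n^{-k})$. Indeed, descendants stay within bounded distance of their roots, $u(t)$ and $u_t(t)$ have compact support, and $\sigma_\lambda$, $P^{-1}\sigma_\lambda$ and their derivatives decay as in (10).

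Each remaining root takes $O(\log n)$ bits. Each node takes at most $16$ bits to list its children, and $O(\log n)$ bits to store its coefficient to accuracy $n^{-2}$. The total is $O(n\log n)$ bits, and the logarithm is absorbed into $\varepsilon$.

Conversely, $\mathcal F$ contains more than $2^{b+1}$ functions at mutual distance $\gtrsim b^{-1}$, by the hypercube construction of [9]. Use them as $u(0)$, with $u_t(0)=0$. Since the flow is bi-Lipschitz, the resulting states remain separated by $\gtrsim b^{-1}$. Two of them must receive the same codeword. $\square$

## References

[1] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14:209–246, 1981.

[2] E. Candès and L. Demanet. The curvelet representation of wave propagators is optimally sparse. *Comm. Pure Appl. Math.*, 58:1472–1528, 2005.

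[3] E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57:219–266, 2004.

[4] J. Cao, B. Li, Y. Lin, and F. Yao. Numerical approximation of discontinuous solutions of the semilinear wave equation. arXiv:2312.10392.

[5] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 11:192–226, 2001.

[6] A. Cohen, W. Dahmen, and R. DeVore. Adaptive wavelet methods for elliptic operator equations: convergence rates. *Math. Comp.*, 70:27–75, 2001.

[7] A. Cohen, W. Dahmen, and R. DeVore. Sparse evaluation of compositions of functions using multiscale expansions. *SIAM J. Math. Anal.*, 35:279–303, 2003.

[8] R. DeVore and B. Lucier. High order regularity for conservation laws. *Indiana Univ. Math. J.*, 39:413–430, 1990.

[9] D. Donoho. Sparse components of images and optimal atomic decompositions. *Constr. Approx.*, 17:353–382, 2001.

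[10] P. Grohs. Tree approximation with anisotropic decompositions. Research Report 2010-44, Seminar für Angewandte Mathematik, ETH Zürich, 2010.

[11] P. Grohs and G. Kutyniok. Parabolic molecules. *Found. Comput. Math.*, 14:299–337, 2014.

[12] K. Guo and D. Labate. Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39:298–318, 2007.

[13] K. Guo and D. Labate. Representation of Fourier integral operators using shearlets. *J. Fourier Anal. Appl.*, 14:327–371, 2008.

[14] A. Hassell, P. Portal, and J. Rozendaal. Off-singularity bounds and Hardy spaces for Fourier integral operators. arXiv:1811.11376.

[15] R. Melrose and N. Ritter. Interaction of nonlinear progressing waves for semilinear wave equations. *Ann. of Math.*, 121:187–213, 1985.

[16] Y. Meyer. Remarques sur un théorème de J.-M. Bony. *Rend. Circ. Mat. Palermo (2)*, Suppl. 1:1–20, 1981.

[17] J. Rauch and M. Reed. Singularities produced by the nonlinear interaction of three progressing waves; examples. *Comm. Partial Differential Equations*, 7:1117–1133, 1982.

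[18] J. Rozendaal and R. Schippa. Nonlinear wave equations with slowly decaying initial data. arXiv:2203.06412.

[19] H. Smith. A Hardy space for Fourier integral operators. *J. Geom. Anal.*, 8:629–653, 1998.

[20] R. Strichartz. Multipliers on fractional Sobolev spaces. *J. Math. Mech.*, 16:1031–1060, 1967.

[21] D. Tataru. On global existence and scattering for the wave maps equation. *Amer. J. Math.*, 123:37–77, 2001.
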